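\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=2.8cm]{geometry}
\usepackage{amsmath,amssymb}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{rmq}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\norm}[1]{\left\|#1\right\|}
\DeclareMathOperator{\lev}{lev}
\DeclareMathOperator{\dist}{dist}

\title{Online estimation of the geometric median with maximal\\
breakdown point, and the memory it requires}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The geometric median is used because it survives the replacement of almost half of the data, and recursive algorithms are used because the data cannot be stored. We study whether these two requirements are compatible. A translation equivariant online estimator that keeps $s$ real numbers, with arbitrary algebraic or exponential updates, has breakdown point at most $4s\,n^{-1/(2s)}$ on an open set of samples. Hence no recursion of fixed size inherits the robustness of the median. In contrast, we construct a one-pass Newton estimator, with memory polylogarithmic in $n$, whose breakdown point is exactly the maximal value $\lfloor (n+1)/2\rfloor/n$ at every sample. It is asymptotically efficient, and altering any $k$ observations adds an error of order $k/n$. Its online confidence intervals and tests remain valid under $o(\sqrt n)$ adversarial alterations.
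\end{abstract}

\section{Introduction}

When a sample is too large to be inspected, one has to rely on estimators that tolerate wrong records. The geometric median \cite{haldane,kemperman} is the standard choice for multivariate location. It stays bounded as long as fewer than half of the $n$ observations are replaced. Its breakdown point \cite{donoho} is $\lfloor (n+1)/2\rfloor/n$, and no translation equivariant estimator does better \cite{lopuhaa}.

Such samples are often too large to be stored as well. Cardot, C\'enac and Zitt \cite{cardot} estimate the median with an averaged stochastic gradient algorithm (ASGD). Godichon-Baggioni and Lu \cite{source} introduce a stochastic Newton algorithm (SN) and a weighted averaged version (WASN), and derive online confidence intervals and tests; see \cite{universal,guillot} for later developments. These estimates have the limit law of the sample median on independent data. However, the breakdown point that motivates them is a property of the sample median, which they do not compute. This leaves a basic question: how much memory does an online estimator need in order to be as robust as the median?

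Partial answers exist on the real line. The remedian \cite{remedian} works with logarithmic memory, but its breakdown point then tends to zero. The quantile summary of Greenwald and Khanna \cite{gk} gives a breakdown point of about $1/2-\varepsilon$ with $O(\varepsilon^{-1}\ln n)$ stored points. Reaching the maximal value in this way means computing the exact median, which takes linear memory \cite{munro}. The lower bounds of \cite{munro,cv} concern algorithms that only compare observations and must return one of nearly central rank. They do not apply to recursions that compute with the data, nor to estimators that only have to stay bounded. The small-memory estimators of \cite{chien} assume independent observations.

We prove three results. First, a breakdown point bounded away from zero requires at least a constant times $\ln n/\ln\ln n$ real registers (Theorem \ref{th:lower}). By \cite{gk}, this is sharp up to the factor $\ln\ln n$. Second, the exact maximal breakdown point can be attained in one pass with polylogarithmic memory (Theorem \ref{th:robust}). Third, the estimator that attains it is an efficient estimator of the geometric median, and its expansion holds uniformly over all corruptions of the stream (Theorem \ref{th:eff}).

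Section \ref{sec:frame} sets up the model and describes a summary of the stream. Section \ref{sec:methods} contains the lower bound, the algorithm and its guarantees. Section \ref{sec:tests} deals with inference, and Section \ref{sec:proofs} contains all the proofs.

\section{Framework}\label{sec:frame}

\subsection{General framework}

Let $X$ take values in $\R^p$, and let its geometric median $m$ minimize $h\mapsto\E[\norm{X-h}-\norm X]$. We write $B(c,r)$ for a closed ball, $u(v)=v/\norm v$ with $u(0)=0$, and
\[
A_\tau(v)=\frac1{\sqrt{\norm v^2+\tau^2}}\left(I_p-\frac{vv^T}{\norm v^2+\tau^2}\right),\qquad \tau\ge0 .
\]
The results on breakdown need no assumption. For the asymptotic results we use the following two.
\begin{itemize}
\item \textbf{Assumption 1.} For some $\gamma>1$, $\E[\norm{X-m}^{-\gamma}]<\infty$.
\item \textbf{Assumption 2.} No straight line carries the law of $X$.
\end{itemize}
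Both hold for any bounded density in dimension $p\ge2$. They imply that $m$ is unique \cite{kemperman}, that $\E[u(X-m)]=0$, and that $H=\E[A_0(X-m)]$ is positive definite. We put $\Sigma=\E[u(X-m)u(X-m)^T]$. As in \cite{source}, an estimator is called efficient if it has the limit law $\mathcal N(0,H^{-1}\Sigma H^{-1})$ of the sample median. The letter $C$ denotes a constant that may change from line to line. It is absolute, except in Theorem \ref{th:eff} and Section \ref{sec:proofeff}.

\subsection{Online estimators and their breakdown point}

The breakdown point of an estimator $T$ at a sample $x=(x_1,\dots,x_n)$ is
\[
\varepsilon^*(T,x)=\frac1n\min\Big\{k:\ \sup_y\norm{T(y)}=\infty\Big\},
\]
where $y$ ranges over the samples that differ from $x$ in at most $k$ positions.

We say that $T$ is \emph{online with $s$ registers} if
\[
z_t=F_t(z_{t-1},x_t)\quad(1\le t\le n),\qquad T(x)=\Phi(z_n),
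\]
where $z_0$ is fixed, the states $z_t$ belong to $\mathcal Z=\R^s\times\mathcal D$ with $\mathcal D$ finite, and the maps $F_t$ and $\Phi$ are \emph{definable}. This means that their graphs are described by first-order formulas in real constants, $+$, $\times$, $<$ and $\exp$. The maps and the set $\mathcal D$ may depend on $n$ in any way.

Counters are therefore free. So is any bounded number of arithmetic operations, comparisons, roots, logarithms, eigendecompositions or exact minimizations of definable functions. Some restriction on the maps is necessary, since one real number could otherwise encode the whole sample. ASGD has $O(p)$ registers. SN and WASN have $O(p^2)$, for each realization of their auxiliary Gaussian vectors.

\subsection{How to summarize the stream}\label{sec:summary}

We replace $\mu_n=\sum_{i\le n}\delta_{x_i}$ by a measure $\nu_n$ with the same mass and few atoms. The basic operation forms pairs of points and keeps one point of each pair, with doubled weight. As in \cite{chazelle}, the survivors are chosen to make a discrepancy small. We regard $\R^p$ as a hyperplane of $\R^{p+1}$.

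\begin{lemma}\label{lem:signs}
Given $q\ge2$ pairs $(y_i,y_i')$ of points of $\R^p$, one can choose signs $\epsilon_i$ such that, for every $h\in\R^{p+1}$ other than these points,
\[
\Big\|\sum_{i=1}^q\epsilon_i\big(u(y_i-h)-u(y_i'-h)\big)\Big\|\le C\sqrt q\,(\ln q)^{3/2}.
\]
The choice is deterministic, is invariant under similarities, and takes $p\,q^{O(1)}$ algebraic operations.
\end{lemma}

Let $J=J(n)=\max(1,\lceil\log_2n\rceil)$, and let $L=L(n)$ be the smallest power of two that is at least $\max(2,J)$. Put $K=K(n)=10L^3$. The indices that share a value of $L$ form a \emph{period}, of length at most $2^L$. Each period has its own buffers, numbered $j=0,1,\dots$, of capacity $2K(L+1)$. A point in buffer $j$ has weight $2^j$, and new observations enter buffer $0$.

When a buffer becomes full for the $i$-th time, it is \emph{compacted} as follows. Let $v(i)$ be the exponent of $2$ in $i$.
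\begin{enumerate}
\item Remove the two closest points of the buffer, and repeat until $K(1+v(i))$ pairs have been removed.
\item Keep one point of each pair, according to the signs of Lemma \ref{lem:signs}. Insert these points one at a time in the next buffer.
\end{enumerate}
Ties between points are always broken by order of arrival. There are fewer than $2^L$ compactions, so $v(i)\le L-1$. Only buffers $j<L$ can become full. Let $\nu_n$ be the weighted content of the buffers of all periods. It has $O(J^5)$ atoms. Define
\[
\eta_n=J^{-1/3},\qquad \Lambda=3^{L^2+L},\qquad a_n=\sum_{i\le n}\frac{L(i)}{K(i)}\le\min\Big(\frac n{10},\,Cn\eta_n\Big),
\]
and let $e(z,z',r)$ be the $\nu_n$-mass outside $B(z,r)\cup B(z',r)$.

\begin{lemma}\label{lem:summary}
For every stream, all $z,z'\in\R^p$, all $r\ge0$ and all $h\in\R^{p+1}\setminus\{x_1,\dots,x_n\}$,
\begin{align}
\nu_n(B(z,3^Lr))&\ge\mu_n(B(z,r))-a_n/2,\label{eq:crude}\\
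\nu_n(B(z,\Lambda r))&\ge\mu_n(B(z,r))-e(z,z',r)/4,\label{eq:fine}\\
\Big\|\int u(x-h)\,d(\nu_n-\mu_n)(x)\Big\|&\le Cn\eta_n .\label{eq:rank}
\end{align}
\end{lemma}

Inequality \eqref{eq:fine} is what makes the exact breakdown point attainable. When two clusters compete, the counting error is a fraction of the mass that lies in neither. A cluster holding a majority leads its rival by more than that mass.

Several ingredients come from earlier work. The schedule $v(i)$ is that of the relative-error quantile sketch \cite{req}. Errors proportional to a residual mass are familiar for frequent items \cite{berinde}. Narayanan \cite{narayanan} pairs points at the price of tripling a radius, in an offline algorithm. Approximations related to \eqref{eq:rank} are obtained by random sampling in \cite{carmel}.

\section{Robust online methods}\label{sec:methods}

\subsection{The memory needed for a positive breakdown point}

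The first theorem applies to every online location estimator, whatever it estimates.

\begin{theorem}\label{th:lower}
Let $n,p,s\ge1$, and let $T$ be translation equivariant and online with $s$ registers. Then there is a nonempty open set of samples $x\in(\R^p)^n$ on which
\[
\varepsilon^*(T,x)\le 4s\,n^{-1/(2s)}.
\]
In particular, this bound tends to zero whenever $s\le\ln n/(2\ln\ln n)$.
\end{theorem}

Thus no choice of initialization, step size, truncation, restart or averaging makes a recursion of fixed size as robust as the median. Since the set is open, restricting to samples in general position does not help. The set depends on $T$, and we do not claim that it has large probability under a given law. For a randomized algorithm, the theorem applies to each realization of the randomness.

\subsection{Safeguarded stochastic Newton algorithm}

\subsubsection{Definition of the algorithm}

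\paragraph{Selection.}
Let $z\ne z'$ be atoms of $\nu_n$ and put $r_i=\norm{z-z'}/(3\Lambda^i)$. The masses $e(z,z',r_i)$ are integers between $0$ and $2^L$. Hence there is a least $i\in\{0,\dots,L+1\}$ with
\[
e(z,z',r_{i+1})\le2e(z,z',r_i).
\]
We say that $z$ \emph{beats} $z'$ if $\nu_n(B(z,r_i))>\nu_n(B(z',r_i))$ for this $i$. Let $\Delta(z)$ be the largest distance from $z$ to another atom that it does not beat, or $0$ if there is none. Following the principle of Birg\'e's tournaments \cite{birge}, we select an atom $w_n$ that minimizes $\Delta$.

\paragraph{Pilot and scale.}
Let $\widetilde m_n$ be the geometric median of $\nu_n+a_n\delta_{w_n}$. If the minimizers form a segment, we take its midpoint. Let
\[
\sigma_n=\inf\Big\{\sigma>0:\ \int\frac{\sigma\,d\nu_n(x)}{\sqrt{\norm{x-\widetilde m_n}^2+\sigma^2}}\ge\frac n4\Big\}.
\]

\paragraph{Newton steps.}
The final estimates $\widehat m_n$ are defined recursively. Block $j\ge1$ consists of the indices $2^{j-1}<i\le2^j$. At its start we set $\theta_j=\widehat m_{2^{j-1}}$ and $\tau_j=j^{-1/32}\sigma_{2^{j-1}}$. Along the block we accumulate the sum of the vectors $u(x_i-\theta_j)$, as well as
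\[
H_j=2^{1-j}\sum_{i\in\text{block }j}A_{\tau_j}(x_i-\theta_j),\qquad
\Sigma_j=2^{1-j}\sum_{i\in\text{block }j}u(x_i-\theta_j)u(x_i-\theta_j)^T .
\]
If $\tau_j>0$, then $H_j$ is positive definite. The smoothing prevents one observation near $\theta_j$ from making it arbitrarily large. With $W=\lceil\frac18\log_2J\rceil$ and $n_0=2^{J-W}$, we average one-step corrections \cite{bickel} over the last $W$ blocks:
\[
\overline m_n=\frac1{n-n_0}\sum_{i=n_0+1}^n\Big(\theta_{J(i)}+H_{J-1}^{-1}\,u(x_i-\theta_{J(i)})\Big).
\]
Finally, $\widehat m_n$ is the projection of $\overline m_n$ on the ball $B(\widetilde m_n,\kappa_n\sigma_n)$, where $\kappa_n=J^{-1/4}$. If $n\le2$ or $\tau_{J-1}=0$, we set $\widehat m_n=\widetilde m_n$ instead.

The algorithm is deterministic, does not need to know $n$ in advance, and is equivariant under translations, orthogonal maps and dilations. It is online with $O(p^2+pJ^5)$ registers, and its amortized cost is $O(p^2)+pJ^{O(1)}$ operations per observation. Producing an estimate, at dyadic times or on request, also takes the selection step, one linear system and the geometric median of $O(J^5)$ weighted points.

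\subsubsection{Robustness and convergence results}

The next theorem holds for all streams, in any order.

\begin{theorem}\label{th:robust}
For every $n$ and every sample $x$,
\[
\varepsilon^*(\widehat m_n,x)=\frac{\lfloor(n+1)/2\rfloor}n .
\]
More precisely:
\begin{enumerate}
\item[(i)] if $\mu_n(B(c,r))>n/2$, then $\norm{\widehat m_n-c}\le \exp(CJ^3)\,r$;
\item[(ii)] if $\mu_n(B(c,r))\ge(\frac12+\varepsilon)n$ with $\varepsilon\ge C\eta_n$, then $\norm{\widehat m_n-c}\le3r/\sqrt\varepsilon$.
\end{enumerate}
\end{theorem}

The bound in (ii) does not depend on $n$ or $p$, and has the same form as the bound for the sample median \cite{minsker}.

\begin{rmq}\label{rmq:metric}
The proof shows that $w_n$ already satisfies (i). That part uses only the triangle inequality and $K\ge10L$, and allows any choice of survivors. Taking $K=10L$, one attains the maximal breakdown point by storing $O(\ln^3n)$ observations, and (i) holds in every metric space.
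\end{rmq}

Now let $X_1,X_2,\dots$ be independent copies of $X$. The following bound is uniform over corruptions, so the adversary may know the whole sequence and the algorithm.

\begin{theorem}\label{th:eff}
Let Assumptions 1 and 2 hold and let $\varepsilon>0$. There are constants $C,a>0$, depending on $\varepsilon$ and the law of $X$, with the following property. Almost surely, for all large $n$, all $k\le(\frac12-\varepsilon)n$ and all samples $x$ that differ from $(X_1,\dots,X_n)$ in at most $k$ positions,
\[
\Big\|\widehat m_n(x)-m-\frac1nH^{-1}\sum_{i=1}^nu(X_i-m)\Big\|\le C\,\frac kn+\frac1{\sqrt n\,(\ln n)^{a}} .
\]
\end{theorem}

\subsection{Comparison of the methods}

In the table, ASGD, SN and WASN are started at $x_1$ so as to be translation equivariant. Their steps are bounded for fixed $n$, so replacing $x_1$ breaks them down. The remedian and the quantile summary are applied to each coordinate, and do not estimate $m$ in general.

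\begin{center}
\begin{tabular}{|l|c|c|c|}
\hline
Method & Registers & Breakdown point & Efficient\\ \hline
Sample geometric median & $np$ & maximal & yes\\
ASGD \cite{cardot} & $O(p)$ & $1/n$ & yes\\
SN, WASN \cite{source} & $O(p^2)$ & $1/n$ & yes\\
Remedian with base 3 \cite{remedian} & $O(p\ln n)$ & about $n^{-0.37}$ & no\\
Quantile summary \cite{gk} & $O(p\,\varepsilon^{-1}\ln n)$ & about $1/2-\varepsilon$ & no\\
$w_n$ (Remark \ref{rmq:metric}) & $O(p\ln^3n)$ & maximal & no\\
$\widehat m_n$ & $O(p^2+p\ln^5n)$ & maximal & yes\\ \hline
\end{tabular}
\end{center}

Our constants and exponents were chosen to keep the proofs short, and are not tuned for practice. We leave open the exact order of the memory needed, which lies between $\ln n/\ln\ln n$ and $\ln n$ for a positive breakdown point, and is at most $\ln^3n$ for the maximal one.

\section{Confidence intervals and tests}\label{sec:tests}

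The matrices needed for inference are already maintained by the algorithm. Write $\widehat H_n=H_{J-1}$ and $\widehat\Sigma_n=\Sigma_{J-1}$.

\begin{corollary}\label{cor}
Let Assumptions 1 and 2 hold and let $\Sigma$ be invertible. Suppose that the algorithm reads a random sample that differs from $(X_1,\dots,X_n)$ in at most $k_n=o(\sqrt n)$ positions. Then $\widehat H_n\to H$ and $\widehat\Sigma_n\to\Sigma$ almost surely, and
\[
\sqrt n(\widehat m_n-m)\xrightarrow{\ \mathcal L\ }\mathcal N(0,H^{-1}\Sigma H^{-1}).
\]
Consequently, for every $x_0\ne0$,
\[
\frac{\sqrt n\,x_0^T(\widehat m_n-m)}{\big(x_0^T\widehat H_n^{-1}\widehat\Sigma_n\widehat H_n^{-1}x_0\big)^{1/2}}\xrightarrow{\ \mathcal L\ }\mathcal N(0,1),
\qquad
n(\widehat m_n-m)^T\widehat H_n\widehat\Sigma_n^{-1}\widehat H_n(\widehat m_n-m)\xrightarrow{\ \mathcal L\ }\chi^2_p .
\]
\end{corollary}

When computed from these estimates, the directional intervals and the chi-squared test of \cite{source} therefore keep their asymptotic level, wherever the corrupted records are placed.

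\section{Proofs}\label{sec:proofs}

Auxiliary notation is local to each subsection.

\subsection{Proof of Theorem \ref{th:lower}}

We construct a final state that is compatible with many different positions of the bulk of the data. The adversary is recursive, like that of \cite{cv} for comparison algorithms. Here the resource that it exhausts is the number of widely separated scales that $s$ real numbers can determine.

\subsubsection{Reductions}

If $n^{1/(2s)}<4s$, the bound exceeds $1$ and there is nothing to prove. Otherwise let
\[
g=\lceil n^{1/(2s)}\rceil,\qquad b=2s\,g^{2s-1}.
\]
Since $(1+\frac1{4s})^{2s-1}<2$, we have $b<4s\,n^{1-1/(2s)}\le n$. Let $\mathcal A$ be the set of samples at which $b$ replacements can make $T$ unbounded. We must show that $\mathcal A$ has an interior point.

Definable sets form an o-minimal structure \cite{wilkie}. We use the following facts \cite[Chapters 3 and 4]{dries}, in which all exceptional sets are definable.
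\begin{itemize}
\item A definable set with empty interior is nowhere dense and Lebesgue null. The image of $\mathcal Z$ in $\R^{s+1}$ under a definable map is such a set.
\item If a definable $Y\subset\R^{d}\times\R$ has empty interior, its fibres are finite outside a nowhere dense subset of $\R^d$. The finite fibres of a definable set have bounded cardinality.
\item A definable function is continuous outside a nowhere dense set. In one variable, outside finitely many points, it is locally continuous and either constant or strictly monotone.
\end{itemize}

It suffices to treat $p=1$. Indeed, fix the last $p-1$ coordinates of each observation. The first coordinate of $T$ is then a univariate estimator of the same kind, so the corresponding section of $\mathcal A$ has an interior point. By Fubini's theorem, the definable set $\mathcal A$ has positive measure, and hence an interior point.

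From now on $p=1$, and we suppose for a contradiction that $\mathcal A$ has empty interior.

\begin{lemma}\label{lem:scales}
If $Y\subset\R^d$ is definable with empty interior, there is a continuous increasing function $\psi$ on $[0,\infty)$, with $\psi(r)>r$, such that $Y$ does not meet
\[
Q_d(\psi)=\{y:\ y_1\ge\psi(0),\ y_{i+1}\ge\psi(y_i)\text{ for }i<d\}.
\]
\end{lemma}

\noindent\emph{Proof.}
For $d=1$ the set $Y$ is finite. For $d>1$, the function $y'\mapsto\max(\{0\}\cup\{t:(y',t)\in Y\})$ is well defined and continuous outside a closed nowhere dense definable set $Y'$. By induction, some $Q_{d-1}(\psi)$ avoids $Y'$. The function is therefore bounded on the compact set $Q_{d-1}(\psi)\cap\{y_{d-1}\le r\}$. Enlarge $\psi$ so that $\psi(r)$ exceeds this bound for every $r$. \hfill$\square$

\subsubsection{What a state says about the past}

For $I\subset\{1,\dots,n\}$ with $|I|\ge n-b$ and $v\in\R^I$, put
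\[
\beta_I(v)=\sup\{|T(y)-y_{\min I}|:\ y\in\R^n,\ y_I=v\}.
\]
This function is definable and invariant under a common translation of the coordinates. It is finite outside a nowhere dense set, since $\mathcal A$ has empty interior. By downward induction on $|I|$, we can thus choose dense, open, definable, translation invariant sets $O_I\subset\R^I$, for all $I$, with two properties:
\begin{itemize}
\item $\beta_I$ is locally bounded on $O_I$ when $|I|\ge n-b$;
\item if $v\in O_I$ and $t\notin I$, then $(v,y_t)\in O_{I\cup\{t\}}$ for all but finitely many $y_t$.
\end{itemize}
Let $d$ bound the number of exceptions in the second property.

For $r\ge1$, call $v\in\R^I$ \emph{$(c,r)$-regular} if $|v_i-c|\le r$ for all $i\in I$ and $\dist(v,O_I^c)\ge1/r$. The empty vector is always regular. There is an increasing function $\psi$ such that, for every $(c,r)$-regular $v$:
\begin{itemize}
\item[(R1)] if $|I|\ge n-b$ and $y_I=v$, then $|T(y)-c|\le\psi(r)$;
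\item[(R2)] if $t\notin I$ and $|c'-c|\le r$, then $(v,c'+i)\in\R^{I\cup\{t\}}$ is $(c,\psi(r))$-regular for all but at most $d$ integers $i\in\{0,\dots,d(s+1)\}$.
\end{itemize}
To see this, translate so that $c=0$. The regular vectors then form a compact subset of $O_I$, which gives (R1). For (R2), consider the numbers $\min(1,\dist((v,c'+i),O_{I\cup\{t\}}^c))$. Their $(d+1)$-th smallest is a positive continuous function of $(v,c')$ on a compact set.

For a time $t$, a state $z$ and an integer $k\ge0$, let $\rho_{t,k}(z,c)\in[1,\infty]$ be the infimum of the $r\ge1$ for which there is a \emph{witness}. A witness is a stream $y\in\R^t$ leading to $z$, together with a set $I\subset\{1,\dots,t\}$ such that $|I|\ge t-k$ and $y_I$ is $(c,r)$-regular.

These are finitely many definable functions. Hence there are finitely many definable functions $f_i:\mathcal Z\to\R$ such that every $\rho_{t,k}(z,\cdot)$ is monotone on each interval that contains no $f_i(z)$. We call the $f_i(z)$ the \emph{landmarks} of $z$. The \emph{lengths} of $z$ are the numbers
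\[
|f_i(z)|,\qquad |f_i(z)-f_{i'}(z)|,\qquad \rho_{t,k}(z,f_i(z)),
\]
with infinite values replaced by $0$. Apply Lemma \ref{lem:scales} to the image of $\mathcal Z$ under each $(s+1)$-tuple of lengths. After enlarging $\psi$, we may assume that $\psi(r)\ge2r+2$ and that no state has $s+1$ lengths forming a point of $Q_{s+1}(\psi)$.

\subsubsection{Levels, costs and loads}

To avoid counting scales, we pass to the hyperreal numbers. All functions extend, and all the properties above remain true by the transfer principle \cite{goldblatt}. Fix an infinite integer $M$. For real $q>0$, let $R_q$ be the $\lfloor qM\rfloor$-th iterate of $\psi$ at $1$. Define the \emph{level} of a hyperreal number by
\[
\lev(x)=\inf\{q>0:\ |x|\le R_q\}\in[0,\infty].
\]
Since $\psi(R_q)\le R_{q'}$ for $q<q'$, we have
\[
\lev(R_q)=q,\qquad \lev(x+y)\le\max(\lev x,\lev y),\qquad \lev\psi(|x|)=\lev x .
\]
Real numbers have level $0$, and $\lev y>\lev x$ implies $|y|\ge\psi(|x|)$. Consequently \emph{the lengths of a state have at most $s$ distinct positive levels}.

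At the current time $t$ and state $z$, write $\lambda_k(c)=\lev\rho_{t,k}(z,c)$, with $\lev\infty=\infty$. It is nonincreasing in $k$. For real $\omega>0$, define the \emph{ball}
\[
\Omega(c,\omega)=\{c':\ \lev(c'-c)<\omega\}.
\]
Its \emph{sub-balls} are the $\Omega(c',\omega')$ with $c'\in\Omega(c,\omega)$ and $\omega'\le\omega$. The ball has \emph{cost at most $k$} if the supremum of $\lambda_k$ over it is less than $\omega$. Its \emph{load} is the number of distinct levels of lengths in $(0,\omega)$, plus one if it contains a landmark. We use three properties.
\begin{itemize}
\item[(P1)] $\lambda_k(c')\le\max(\lambda_k(c),\lev(c-c'))$.
\item[(P2)] After any observation, the new $\lambda_{k+1}$ is at most the old $\lambda_k$.
\item[(P3)] If $\Omega(f,\omega)$ contains no landmark and $\lambda_k(f)<q<\omega$, then one of the two sub-balls $\Omega(f\pm R_q,q)$ has cost at most $k$.
\end{itemize}
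The first two follow from the definition of a witness. For (P3), the function $\rho_{t,k}(z,\cdot)$ is monotone on $[f-2R_q,f+2R_q]$. On one half of this interval it is at most its value at $f$, and that half contains one of the two sub-balls.

\subsubsection{The adversary}

A \emph{run of depth $j\le s$} starts from a ball $\Omega=\Omega(c_0,\omega)$ of cost at most $k$. It is asked to supply a given number of observations, between $1$ and $g^{2j}$, all in $\Omega$. It is \emph{interrupted} as soon as the load of $\Omega$ exceeds $j$ after an observation; any runs it has started are then abandoned. We construct runs with the following property:
\begin{equation}\label{eq:run}
\text{an uninterrupted run ends with a sub-ball of $\Omega$ of cost at most } k+2j\,g^{2j-1}.
\end{equation}
A run of positive depth acts through runs of the next lower depth. So at most $s+1$ runs are in progress at any time.

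\paragraph{Choice of the observations.}
At its start, each run fixes a witness $(y,I)$ with $|I|\ge t-k$ that is $(c_0,r)$-regular for some $r$ of level less than $\omega$. Every observation supplied during the run is appended to $y$, and its index is added to $I$.

A run of depth $0$ supplies one observation $c'+i$, where $c'$ is the centre of its ball. By (R2), we can choose $i\in\{0,\dots,d(s+1)\}$ so that the witnesses of all runs in progress stay regular. For each of them, $r$ becomes $\psi(\max(r,|c'-c_0|))$, whose level is still less than $\omega$. By (P1), throughout each run,
\begin{equation}\label{eq:witness}
\lambda_k(c)<\omega\quad\text{for every }c\in\Omega .
\end{equation}
If a run of depth $0$ is not interrupted, then $\Omega$ contains no landmark. In that case \eqref{eq:witness} and (P3) give \eqref{eq:run}.

\paragraph{Runs of depth $j\ge1$.}
Put $N=g^{2j-2}$. The run maintains a \emph{mark} $f\in\Omega$, an integer $e\ge0$, and a sub-ball $V=\Omega(c,\omega_V)$ of $\Omega$ of cost at most $k+e$. Let $A$ be the number of observations since the mark was chosen. We maintain the invariant
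\begin{equation}\label{eq:inv}
\omega_V\le q:=\lev(c-f)\qquad\text{and}\qquad\lambda_{k+A}(f)<q .
\end{equation}
Initially $f=c_0$, $e=0$ and $V=\Omega(c_0+R_q,q)$, where $\sup_\Omega\lambda_k<q<\omega$.

In each round, choose $\omega'$ with $\sup_V\lambda_{k+e}<\omega'<\omega_V$. The ball $V'=\Omega(c,\omega')$ has cost at most $k+e$. Start a run of depth $j-1$ on it, for $N$ observations, or for all the remaining ones if fewer remain. Every round uses at least one observation.

If this inner run is not interrupted, replace $V$ by the ball it returns, and add $2(j-1)g^{2j-3}$ to $e$. The invariant persists by (P2).

Suppose that the inner run is interrupted and the outer run is not. The load of $V'$ is at least $j$, and that of $\Omega$ is at most $j$. Each of the two terms of the load is monotone in the ball, so both terms agree for $V'$ and $\Omega$. Hence no length has level in $[\omega',\omega)$, and $V'$ contains a landmark if $\Omega$ does. Distances between landmarks are lengths, so \emph{all the landmarks in $\Omega$ lie in $V'$}.

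If $\Omega$ contains no landmark, take $c_0$ as the new mark. By \eqref{eq:witness} and (P3) we obtain a new ball $V$ that satisfies \eqref{eq:inv} with $e=0$.

Otherwise take a landmark $f'\in V'$ as the new mark. By \eqref{eq:witness}, $\lambda_k(f')<\omega$. As this is the level of a length, in fact $\lambda_k(f')<\omega'$. There are two candidates for the new ball $V$.
\begin{itemize}
\item Take $\omega'<q'<\omega_V$. The ball $\Omega(c+R_{q'},q')$ lies in the old $V$, so it has cost at most $k+e+N$ by (P2). Its centre is at level $q'$ from $f'$.
\item The sub-ball $\Omega(f,q)$ of $\Omega$, around the old mark, is disjoint from the old $V$. It therefore contains no landmark. By \eqref{eq:inv} and (P3), it has a sub-ball of cost at most $k+A$, where $A$ is the present age of the old mark. The centre of this sub-ball is at level $q$ from $f'$.
\end{itemize}
Since $q,q'>\omega'>\lambda_k(f')$, both candidates satisfy \eqref{eq:inv} with the new mark. We take the cheaper one. In all cases, an interruption of the inner run replaces $e$ by at most $\min(e+N,A)$ and resets the age to zero.

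\paragraph{The final cost.}
Consider the last interruption at which $A\le gN$, or the start of the run if there is none. Just after it, $e\le gN$. The run lasts at most $g^2N$ observations, so there are at most $g$ later interruptions, and each adds at most $N$. There are also at most $g^2$ uninterrupted inner runs. At the end,
\[
e\le gN+gN+g^2\cdot2(j-1)g^{2j-3}=2j\,g^{2j-1},
\]
which proves \eqref{eq:run}.

\paragraph{Conclusion.}
At time $0$, the ball $\Omega(R_2,1)$ has cost at most $0$. Its load never exceeds $s$: if it contains a landmark $f$, then the length $|f|$ has level $2$, which leaves at most $s-1$ levels in $(0,1)$. So the run of depth $s$ and duration $n\le g^{2s}$ on this ball is not interrupted.

It ends in a state $z$, with a ball $\Omega(c,\omega)$ on which $\alpha:=\sup\lambda_b<\omega$. Every witness leads to $z$, and so has output $\Phi(z)$. By (R1), $\lev(\Phi(z)-c')\le\alpha$ for every $c'$ in the ball. Take $c'=c$ and $c'=c+R_q$ with $\alpha<q<\omega$. Then $q=\lev(R_q)\le\alpha$, a contradiction. \hfill$\square$

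\subsection{Proof of Lemmas \ref{lem:signs} and \ref{lem:summary}}

\subsubsection{Choice of the signs}

Let $z$ be one of the $2q$ points and let $r>0$. For each of the points $y$, write $y-z=r\tan(\alpha)\,\omega$, with $\alpha\in[0,\pi/2)$ and $\norm\omega=1$. Put
\[
\phi(y)=(\sin(\alpha)\,\omega,\cos\alpha),\qquad
\chi(y)=\frac{(\sin(2\alpha)\,\omega,1)}{\sqrt2},\qquad
\Psi_{z,r,l}(y)=\phi(y)\otimes\chi(y)^{\otimes l}.
\]
These vectors have norm at most $1$.

\paragraph{Expansion of the spatial sign.}
Given $h$, let $z$ be the nearest of the points, $r=\norm{h-z}$ and $e=(h-z)/r$. Then
\[
\norm{y-h}^2=2(\norm{y-z}^2+r^2)(1-t),\qquad t=\big\langle\chi(y),(e,1)/\sqrt2\big\rangle\ge0 .
\]
Since $\norm{y-h}\ge\max(r,\norm{y-z}/2)$, we have $t\le9/10$. Write $(1-t)^{-1/2}=\sum_lc_lt^l$, where $0<c_l\le1$. Then
\[
u(y-h)=\frac{\sin(\alpha)\,\omega-\cos(\alpha)\,e}{\sqrt2}\sum_{l\ge0}c_lt^l=\sum_{l\ge0}P_l\Psi_{z,r,l}(y),
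\]
where the linear maps $P_l$ have norm at most $1$ and do not depend on $y$. The $l$-th term has norm at most $(9/10)^l$. So the terms with $l>l_0=\lceil10\ln q\rceil$ contribute $O(1)$ to any signed sum over the $2q$ points.

\paragraph{Reduction to a finite family.}
We may assume that the points are not all equal. For each $z$, consider the grid of the values $r$ at which some point has $\alpha=\pi i/(2q)$ with $0<i<q$. Moving $r$ to an adjacent grid value changes every angle by at most $\pi/(2q)$, and hence every $\Psi_{z,r,l}(y)$ by $O((l+1)/q)$. The total change, over all points and all $l\le l_0$, is $O(\ln^2q)$.

It remains to balance the vectors $v_i^f=\Psi_f(y_i)-\Psi_f(y_i')$, of norm at most $2$, simultaneously for $F=O(q^3\ln q)$ triples $f=(z,r,l)$.

\paragraph{Balancing.}
Let $g=\lceil\ln F\rceil$ and $Q_i(x)=\E[(x+2Z_{q-i})^{2g}]$, where $Z_j$ is a sum of $j$ independent random signs. The polynomial $Q_i$ is even with nonnegative coefficients, so it is convex both in $x^2$ and in $x$. For $\norm v\le2$, these two convexity properties give
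\[
\frac12\sum_\pm Q_i(\norm{S\pm v})\le\frac12\sum_\pm Q_i(\norm S\pm\norm v)\le\frac12\sum_\pm Q_i(\norm S\pm2)=Q_{i-1}(\norm S).
\]
Put $S_i^f=\sum_{i'\le i}\epsilon_{i'}v_{i'}^f$. Choose each $\epsilon_i$ in turn to minimize $\sum_fQ_i(\|S_i^f\|)$, with $\epsilon_i=1$ in case of a tie. This sum never increases, so
\[
\max_f\|S_q^f\|^{2g}\le FQ_0(0)\le F(8gq)^g .
\]
Thus $\max_f\|S_q^f\|\le C\sqrt{q\ln q}$, and summing over $l\le l_0$ proves the bound of Lemma \ref{lem:signs}. The rule uses only the inner products $\langle\phi(y),\phi(y')\rangle\langle\chi(y),\chi(y')\rangle^l$. They are invariant under similarities and are computed from the pairwise distances. \hfill$\square$

\subsubsection{Accuracy of the summary}

The three bounds of Lemma \ref{lem:summary} add over periods, because $L$ is nondecreasing and $\sum_{i\le n}L(i)^{-1/3}\le Cn\eta_n$. We therefore consider one period, which has received $N\le2^L$ points.

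Let $\nu^j$ consist of the points remaining in buffers $0,\dots,j-1$ and of all the points that ever entered buffer $j$, with their weights. Then $\nu^0$ is the data and $\nu^L$ is the summary. The compactions of buffer $j$ transform $\nu^j$ into $\nu^{j+1}$.

\paragraph{Proof of \eqref{eq:rank}.}
A compaction of $q\in[K,KL]$ pairs in buffer $j$ handles mass $2^{j+1}q$. By Lemma \ref{lem:signs}, it changes the integral by at most $C2^j\sqrt q(\ln q)^{3/2}$. Each of the $L$ buffers handles mass at most $N$. The total error is at most $CNLK^{-1/2}(\ln L)^{3/2}\le CNL^{-1/3}$.

\paragraph{Proof of \eqref{eq:crude}.}
Fix $r$. Call a pair \emph{long} if its length exceeds $2r$, and a compaction long if it removes a long pair. Let $N_j(r)$ be the number of long compactions of buffer $j$.

When the first long pair of a compaction is about to be removed, the points still in the buffer are more than $2r$ apart. Any ball of radius $r$ contains at most one of them. On the other hand, a pair that is not long and meets $B(z,r)$ lies in $B(z,3r)$. Hence
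\begin{equation}\label{eq:forward}
\nu^{j+1}(B(z,3r))\ge\nu^j(B(z,r))-2^jN_j(r).
\end{equation}
Each compaction removes at least $2K$ points, so $2^jN_j(r)\le N/(2K)$. Iterating over $j$ gives \eqref{eq:crude}.

\paragraph{Proof of \eqref{eq:fine}.}
Let $U_r=B(z,r)\cup B(z',r)$ and $e_j(r)=\nu^j(U_r^c)$. In a compaction, a survivor in $U_r$ has its partner in $U_{3r}$ unless the pair is long. The latter happens for at most two such survivors. Therefore
\begin{equation}\label{eq:backward}
e_j(3r)\le e_{j+1}(r)+2^{j+1}N_j(r).
\end{equation}
We claim that
\begin{equation}\label{eq:charge}
2^jN_j(r)\le e_j(r)/(K-1).
\end{equation}
After a long compaction with exponent $v$, the buffer holds $2K(L-v)\ge2K$ points, and all but at most two of them are outside $U_r$. In particular, at least $2K-2$ outside points enter before the first long compaction.

Consider two successive long compactions. If their exponents differ, the numbers of outside points that they leave behind differ by at least $2K-2$. If their exponents are equal, some compaction between them has a larger exponent. It leaves at most $2K(L-v-1)$ points, so at least $2K-2$ outside points enter afterwards.

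Thus each long compaction accounts for at least $2K-2$ entries or exits of outside points. A point enters the buffer once and leaves it at most once, and at most $2^{-j}e_j(r)$ outside points enter. This proves \eqref{eq:charge}.

Put $\vartheta=2/(K-1)$. Since $K\ge10L$, we have $\vartheta\le2/(9L)$. By \eqref{eq:backward} and \eqref{eq:charge}, $e_j(3r)\le e_{j+1}(r)+\vartheta e_j(r)$ for all $r$. The functions $e_j$ are nonincreasing, so $L$ iterations in $r$ give
\[
e_j(3^Lr)\le\frac{e_{j+1}(r)}{1-\vartheta}+(2\vartheta)^L\le(1+2\vartheta)e_{j+1}(r)+\vartheta .
\]
The masses are integers, hence $e_j(3^Lr)\le(1+3\vartheta)e_{j+1}(r)$. With $r_0=3^{L^2}r$, it follows that $e_j(r_0)\le(1+3\vartheta)^Le_L(r)\le2e_L(r)$ for all $j$. Now apply \eqref{eq:forward} and \eqref{eq:charge} at the radii $3^jr_0$:
\[
\nu^L(B(z,\Lambda r))\ge\nu^0(B(z,r_0))-\frac{2L}{K-1}e_L(r)\ge\nu^0(B(z,r))-\frac14e_L(r).
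\]
This completes the proof of Lemma \ref{lem:summary}. \hfill$\square$

\subsection{Proof of Theorem \ref{th:robust}}

For a finitely supported measure $\pi$, put $G_\pi(h)=\int\norm{x-h}d\pi(x)$. We use a variant of a standard argument \cite{minsker}. Suppose that $\pi$ has mass $w$, that $\pi(B(c,r))\ge(\frac12+\varepsilon)w$, and that all directional derivatives of $G_\pi$ at $h$, along unit vectors, are at least $-\varepsilon w$. Then
\begin{equation}\label{eq:ball}
\norm{h-c}\le r/\sqrt\varepsilon .
\end{equation}
Indeed, if $D=\norm{h-c}>r$, the derivative towards $c$ is at most
\[
-(\tfrac12+\varepsilon)w\sqrt{1-r^2/D^2}+(\tfrac12-\varepsilon)w\le w(r^2/D^2-2\varepsilon).
\]

\paragraph{The selected point.}
Consider the comparison of two atoms $z$ and $z'$, and suppose that $\mu_n(B(z,r_{L+2}))>n/2$. Let $i$ be the index used and $e=e(z,z',r_i)$. By \eqref{eq:fine} at the radius $r_{i+1}$,
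\[
\nu_n(B(z,r_i))>\frac{n-e}2 .
\]
The two balls of radius $r_i$ are disjoint and have total mass $n-e$. So $z$ beats $z'$.

Now let $\mu_n(B(c,r))>n/2$. By \eqref{eq:crude}, there is an atom $z$ in $B(c,3^Lr)$, and $B(z,2\cdot3^Lr)$ contains more than half of the data. Hence $z$ beats every other atom at distance at least $D=6\cdot3^L\Lambda^{L+2}r$, and $\Delta(w_n)\le\Delta(z)\le D$. Two distinct atoms cannot beat each other, so $\norm{w_n-z}\le D$. Thus
\[
\norm{w_n-c}\le R:=7\cdot3^L\Lambda^{L+2}r\le\exp(CJ^3)\,r .
\]

\paragraph{Proof of (i).}
By \eqref{eq:crude}, the measure $\nu_n+a_n\delta_{w_n}$ gives mass at least $(n+a_n+1)/2$ to $B(c,R)$. Its total mass is $n+a_n\le2n$. So \eqref{eq:ball} yields $\norm{\widetilde m_n-c}\le2\sqrt nR$.

If $\sigma>\norm{\widetilde m_n-c}+3^Lr$, the integrand that defines $\sigma_n$ is at least $1/\sqrt2$ on $B(c,3^Lr)$. This ball has $\nu_n$-mass at least $0.45n$. Hence $\sigma_n\le\norm{\widetilde m_n-c}+3^Lr$. Since $\norm{\widehat m_n-\widetilde m_n}\le\sigma_n$, we obtain (i).

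In particular, $\widehat m_n$ stays bounded when fewer than $n/2$ points are replaced. So $\varepsilon^*\ge\lfloor(n+1)/2\rfloor/n$. The reverse inequality holds for all translation equivariant estimators \cite{lopuhaa}.

\paragraph{Proof of (ii).}
Integrating \eqref{eq:rank} along segments shows that
\begin{equation}\label{eq:lip}
G_{\nu_n+a_n\delta_{w_n}}-G_{\mu_n}\ \text{ is }\ Cn\eta_n\text{-Lipschitz}.
\end{equation}
So the directional derivatives of $G_{\mu_n}$ at $\widetilde m_n$ are at least $-Cn\eta_n\ge-\varepsilon n$, and \eqref{eq:ball} gives $\norm{\widetilde m_n-c}\le r/\sqrt\varepsilon$. The last coordinate of \eqref{eq:rank} at $h=(\widetilde m_n,\sigma)$ gives
\begin{equation}\label{eq:soft}
\Big|\int\frac{\sigma\,d(\nu_n-\mu_n)(x)}{\sqrt{\norm{x-\widetilde m_n}^2+\sigma^2}}\Big|\le Cn\eta_n .
\end{equation}
This is at most $n/10$ if the constant in (ii) is large enough. Since $\frac1{2\sqrt2}-\frac1{10}>\frac14$, we get $\sigma_n\le\norm{\widetilde m_n-c}+r$, and (ii) follows. \hfill$\square$

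\subsection{Proof of Theorem \ref{th:eff} and Corollary \ref{cor}}\label{sec:proofeff}

We may assume that $\gamma<2$ and $\varepsilon\le1/4$. Put
\[
S_n=\sum_{i\le n}u(X_i-m),\qquad t_n=m+H^{-1}S_n/n .
\]
We apply the law of the iterated logarithm, the Marcinkiewicz--Zygmund law and the strong law. Almost surely, for large $n$,
\begin{equation}\label{eq:as}
\norm{S_n}\le C\sqrt{n\ln J},\quad
\Big\|\sum_{i\le n}(A_0(X_i-m)-H)\Big\|\le n^{1/\gamma},\quad
\sum_{i\le n}\norm{X_i-m}^{-\gamma}\le Cn .
\end{equation}
Below, ``large'' refers to a threshold that depends on $(X_i)$, but not on $k$ or on the corrupted sample. For $v\ne0$ we have
\begin{equation}\label{eq:taylor}
\norm{u(v-h)-u(v)+A_0(v)h}\le C\frac{\norm h^\gamma}{\norm v^\gamma},\qquad
\norm{A_\tau(v)-A_0(v)}\le C\frac{\tau^{\gamma-1}}{\norm v^\gamma}.
\end{equation}
These follow from Taylor's formula when $\norm h$, respectively $\tau$, is at most $\norm v/2$. Otherwise they follow from $\norm u\le1$ and $\norm{A_\tau(v)}\le1/\norm v$. We also use that $A_\tau$ is bounded by $1/\tau$ and is $C\tau^{-2}$-Lipschitz.

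\paragraph{The pilot and the scale.}
Choose $r$ with $\mathbb P(\norm{X-m}>r)<\varepsilon/2$. For large $n$, the ball $B(m,r)$ contains at least $(1+\varepsilon)n/2$ points of the corrupted sample. By the proof of Theorem \ref{th:robust}(ii), $\norm{\widetilde m_n-m}\le C$ and $\sigma_n\le C$.

Let $G_n(h)=n^{-1}\sum_{i\le n}\norm{X_i-h}$. By \eqref{eq:as} and \eqref{eq:taylor}, there are $\lambda,r_1>0$ such that, for large $n$,
\[
G_n(m+h)-G_n(m)\ge\norm h\big(\lambda\min(\norm h,r_1)-\norm{S_n}/n\big).
\]
This is obtained by integration for $\norm h\le r_1$, and extends to all $h$ by convexity. By \eqref{eq:lip}, $\widetilde m_n$ minimizes the sum of $G_n$ and a $(C\eta_n+2k/n)$-Lipschitz function. As $\widetilde m_n$ is bounded, we deduce that
\begin{equation}\label{eq:pilot}
\norm{\widetilde m_n-m}\le C(k/n+\eta_n),\qquad\norm{\widehat m_n-m}\le C(k/n+\kappa_n).
\end{equation}

At $x=X_i$, the integrand in \eqref{eq:soft} is at most $(\sigma+\norm{\widetilde m_n-m})/\norm{X_i-m}$. Letting $\sigma$ decrease to $\sigma_n$, we get
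\begin{equation}\label{eq:scale}
1/4\le C(\sigma_n+k/n+\eta_n).
\end{equation}

If $k\ge n\kappa_n$, the theorem follows from \eqref{eq:as} and \eqref{eq:pilot}. In the next two paragraphs we assume that $k<n\kappa_n$.

\paragraph{The Hessian estimate.}
We have $k/n_0\le2J^{-1/8}$. Applying \eqref{eq:pilot} to initial segments of the stream gives
\begin{equation}\label{eq:anchors}
\norm{\theta_j-m}\le CJ^{-1/8}\qquad(J-W<j\le J).
\end{equation}
This includes $j=J-1$ for large $n$. By \eqref{eq:scale} and the upper bound on the scale, $\tau=\tau_{J-1}$ lies between two positive multiples of $J^{-1/32}$.

In $H_{J-1}$, replace the corrupted points by the original ones, then $\theta_{J-1}$ by $m$, then $\tau$ by $0$. With $\delta=(\gamma-1)/32$, this gives
\begin{equation}\label{eq:hess}
\norm{H_{J-1}-H}\le C\Big(\frac k{n\tau}+\frac{J^{-1/8}}{\tau^2}+\tau^{\gamma-1}+n^{1/\gamma-1}\Big)\le CJ^{-\delta}.
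\end{equation}

\paragraph{The Newton average.}
In the sum that defines $\overline m_n$, keep the $\theta_j$ and $H_{J-1}$ fixed and replace each $x_i$ by $X_i$. This changes the sum by $O(k)$. Expand $u(X_i-\theta_j)$ by \eqref{eq:taylor}, and use \eqref{eq:as} on each block, including the incomplete one. We obtain
\begin{multline*}
\norm{(n-n_0)(\overline m_n-m)-H_{J-1}^{-1}(S_n-S_{n_0})}\\
\le Ck+C\sum_{J-W<j\le J}2^j\norm{\theta_j-m}\Big(\norm{H_{J-1}-H}+2^{j(1/\gamma-1)}+\norm{\theta_j-m}^{\gamma-1}\Big).
\end{multline*}
The last factor is at most $CJ^{-\delta}$ by \eqref{eq:anchors} and \eqref{eq:hess}. Moreover $n_0/n\le2J^{-1/8}$, so $\norm{S_{n_0}}\le CJ^{-1/16}\sqrt{n\ln J}$.

By \eqref{eq:pilot}, \eqref{eq:scale} and $\eta_n=o(\kappa_n)$, the distance from $t_n$ to $B(\widetilde m_n,\kappa_n\sigma_n)$ is at most $Ck/n$. Projection on this ball is $1$-Lipschitz, so $\norm{\widehat m_n-t_n}\le\norm{\overline m_n-t_n}+Ck/n$.

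Put $D_i=i\min(1,\norm{\widehat m_i-m})$. By \eqref{eq:anchors}, $2^j\norm{\theta_j-m}=2D_{2^{j-1}}$ for the blocks in the sum. Altogether,
\begin{equation}\label{eq:rec}
n\norm{\widehat m_n-t_n}\le Ck+CJ^{-\delta}\sqrt{n\ln J}+CWJ^{-\delta}\max_{i<n}D_i .
\end{equation}

\paragraph{End of the proof of Theorem \ref{th:eff}.}
Every initial segment of the sample has at most $k$ corruptions. Let $n_1$ be a threshold beyond which all the bounds above hold and the factor $CWJ^{-\delta}$ in \eqref{eq:rec} is at most $1/2$. Let $i\le n$.

If $i<n_1$, then $D_i\le n_1$. If $i\ge n_1$ and $k\ge i\kappa_i$, then $D_i\le Ck$; this follows from \eqref{eq:pilot} when $k\le i/4$, and from $D_i\le i$ otherwise. In the remaining case, \eqref{eq:rec} at time $i$ and \eqref{eq:as} give
\[
D_i\le C(k+\sqrt{n\ln J})+\tfrac12\max_{i'<i}D_{i'} .
\]
Hence $\max_{i\le n}D_i\le C(k+\sqrt{n\ln J}+n_1)$. Insert this in \eqref{eq:rec}. Since $W=O(\ln J)$, the theorem follows with $a=\delta/2$. \hfill$\square$

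\paragraph{Proof of Corollary \ref{cor}.}
For large $n$ we have $k_n<n\kappa_n$, so \eqref{eq:hess} gives $\widehat H_n\to H$. Since $\norm{u(v-h)-u(v)}\le2\norm h/\norm v$, the strong law and \eqref{eq:anchors} give
\[
\|\widehat\Sigma_n-\Sigma\|\le C(k_n/n+\norm{\theta_{J-1}-m})+o(1)\longrightarrow0 .
\]
The limit laws follow from Theorem \ref{th:eff}, the central limit theorem for $S_n$ and Slutsky's lemma. \hfill$\square$

\end{document}
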